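# How Much Does Adaptivity Add to Maximal Leakage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal leakage controls false discoveries when a dataset is reused, and it composes adaptively. The composition bound, however, is the same whether or not the analyst adapts. We ask how much leakage is due to adaptivity itself. We show that every $k$-round adaptive analysis with leakage $L$ has a non-adaptive version, running the same algorithms on pre-processed data, with leakage at least $L-O(\log L\cdot\log^2k)$. The constant is universal. For two rounds the worst-case gap is $\log L+O(1)$. The result determines the worst-case correction for post-selection tests up to a quasi-polynomial factor. It also shows that, over any $k$ finite memoryless channels, feedback multiplies the probability of correctly decoding one of $M$ messages by at most $(\log M)^{O(\log^2k)}$, whatever the alphabet sizes.

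## 1 Introduction

An analyst who picks each test after seeing earlier results on the same data loses the guarantees of classical statistics. One remedy is to limit what the results reveal about the data [2, 3]. Esposito, Gastpar and Issa [1] proposed to measure this by the maximal leakage [4],

$$\mathcal L(S\to Y)=\log\sum_y\max_{x:P_S(x)>0}P_{Y|S}(y|x).$$

They showed that selecting an event on the basis of $Y$ inflates its probability by at most $e^{\mathcal L(S\to Y)}$. They also showed that adaptively chosen algorithms with leakages at most $\ell_1,\dots,\ell_k$ together leak at most $\sum_i\ell_i$.

The same sum bounds the leakage of an analyst who never adapts, and it can be loose for both. No analysis of $M$ possible datasets leaks more than $\log M$, and noisy rounds can repeat one another well below this ceiling. Adaptivity looks valuable here, because an analyst who sees what has been revealed can aim at what has not. A constant gain per round would add up to order $k$.

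In this paper we compare the two analysts directly, with the same algorithms and the same number of rounds. Adaptivity does help, but its gains cannot accumulate beyond a polylogarithmic term.

### 1.1 Overview of Results

A *non-adaptive version* of an analysis fixes in advance the history given to each algorithm. It may also pass the dataset through a fixed map before each round.

**Theorem** (Theorems 2 and 3 below). *Every $k$-round adaptive analysis with leakage $L$ has a non-adaptive version with leakage at least*

$$L-O\big(\log(3+L)\log^2(2k)\big).$$

*For $k=2$ the loss is at most $\log(1+L)+13$. There are two-round analyses with arbitrarily large $L$ for which it is at least $\log(1+L)-3$.*

For each fixed $k\ge2$, the worst-case gap is therefore $\Theta(\log L)$. For $n$-bit datasets and polynomially many rounds it is $O(\log^3n)$, while the leakage itself can be of order $n$. We do not know whether the factor $\log^2k$ can be removed, and we have not optimized constants.

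The upper bound follows from a statement about arbitrary events (Theorem 1), which also applies to hypothesis testing and to coding.

**Theorem** (Theorems 5 and 6 below). *Over any $k$ finite memoryless channels, feedback multiplies the optimal probability of correctly decoding one of $M$ messages by at most $(3+\log M)^{O(\log^2(2k))}$. Two uses of one channel can give a factor $\Omega(\log M/\log\log M)$. One fixed channel used $k$ times can give a factor $\Omega(k^{1/4})$.*

### 1.2 More Related Work

Later work extends additive composition to other leakage measures [5, 6]. The closest comparison of adaptive and non-adaptive attackers is due to Boreale and Pampaloni [7, Theorem 4.5]. They match any adaptive strategy by a non-adaptive one, without pre-processing. Their construction multiplies the number of rounds by the number of distinct queries in the strategy, which can be exponential in $k$. In differential privacy, Dong, Durfee and Rogers [8] showed that adaptivity changes the optimal composition of exponential mechanisms.

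For a fixed discrete memoryless channel, the exponent of correct decoding above capacity is known [9, 10], and feedback does not change it [11]. Prefactors without feedback are studied in [12]. The standard converse with feedback uses Rényi capacities [13], and Section 3.4 shows that it cannot give our result. Altuğ and Wagner [14] showed that feedback can improve second-order performance by switching between inputs. Our $k^{1/4}$ example carries their idea to rates above capacity. Barman and Fawzi [15] bounded the gain from non-signaling assistance uniformly over all channels. We know of no earlier bound for feedback that is both uniform and of the strength proved here.

Our proof borrows several tools:

- conditioning on success [16];
- a one-shot random coding bound [17];
- crossover, as studied in population genetics [18];
- conditioning to reduce correlations [19];
- conditionally independent copies [20].

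The two-round examples resemble adaptivity-gap instances for stochastic knapsack [21].

### 1.3 Outline

Section 2 defines the model. Section 3 states the results and compares them with known bounds. Appendix A collects tools, Appendix B proves Theorem 1, and Appendix C proves the lower bounds.

## 2 Problem setting

All sets are finite, $\log$ is the natural logarithm, and $[M]=\{1,\dots,M\}$.

### 2.1 Adaptive Data Analysis

We use the model of [1]. Let $\mathcal X$ be the set of possible datasets, and let $S$ be a random element of $\mathcal X$.

**Definition 1.** For $i\in[k]$, let $\mathcal C_i=\mathcal Y_1\times\dots\times\mathcal Y_{i-1}$ be the set of histories. Let $\mathcal A_i:\mathcal X\times\mathcal C_i\to\mathcal Y_i$ be a randomized algorithm, and write $W_i(y|x,c)=\mathbb P(\mathcal A_i(x,c)=y)$. The *adaptive composition* outputs $Y=(Y_1,\dots,Y_k)$, where $Y_i=\mathcal A_i(S,Y^{i-1})$ and each round uses fresh randomness.

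**Definition 2.** A *non-adaptive version on $M$ inputs* consists of histories $c_i\in\mathcal C_i$ and maps $f_i:[M]\to\mathcal X$. On input $m$, it outputs $(\mathcal A_i(f_i(m),c_i))_{i\in[k]}$. The histories need not agree with one another.

Suppose that in each round the analyst may compute any statistic with a prescribed range, such as a rounded $p$-value, and receives it through one of a prescribed list of noise channels. Then all non-adaptive versions are available to that analyst. The same holds whenever the permitted algorithms are closed under pre-processing.

### 2.2 Maximal Leakage

Our benchmark is the largest leakage of a non-adaptive version:

$$\Lambda(M)=\max_{(c_i),(f_i)}\ \log\sum_y\max_{m\in[M]}\prod_{i=1}^kW_i(y_i|f_i(m),c_i).$$

Note that $0\le\Lambda(M)\le\log M$.

**Example 2.1.** The maps $f_i$ cannot be omitted. Binary search on $[2^k]$ leaks $k\log2$, whereas any $k$ fixed threshold queries leak at most $\log(k+1)$.

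Pre-processing does not preserve low sensitivity. Our results therefore do not compare adaptive with non-adaptive *statistical queries*.

## 3 Main Results

Throughout, let

$$t=\lceil\log_2k\rceil,\qquad K(k)=9(3t^2+100t+130).$$

### 3.1 Adaptivity adds little leakage

For an event $E$ determined by $(S,Y)$, write $E_y=\{x:(x,y)\in E\}$.

**Theorem 1.** *Let $M$ be a positive integer with $\max_yP_S(E_y)\le1/M$. Suppose that $\mathbb P(E)=e^L/M$ with $L\ge0$. Then*

$$L\le\Lambda(M)+K(k)\log(3+L).\tag{1}$$

*If $k=2$, then*

$$L\le\Lambda(M)+\log(1+L)+13.\tag{2}$$

The proof is in Appendix B. We condition the interaction on $E$, and then gradually make its rounds independent. Two operations are available. The first splices two runs whose partial scores fit together. The second conditions on a variable that carries little information but is correlated with many rounds. We show that one of them, applied $O(\log k)$ times, reduces the total correlation by a constant factor. Once little correlation remains, random coding produces the maps $f_i$.

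**Theorem 2.** *Inequalities (1) and (2) hold with $L=\mathcal L(S\to Y)$ and $M=|\operatorname{supp}S|$.*

*Proof.* The leakage depends on $P_S$ only through its support, so take $S$ uniform on that support. Let $E$ be the event that a maximum-likelihood guess of $S$ from $Y$ is correct. Then $P_S(E_y)=1/M$ and $\mathbb P(E)=e^L/M$. Apply Theorem 1. ∎

The logarithmic term is necessary, and its coefficient in (2) is exact.

**Theorem 3.** *For every integer $d\ge1$ there is a two-round composition on $M=4^d$ datasets whose leakage $L$ satisfies $L\ge d\log2$ and*

$$L\ge\Lambda(M)+\log(1+L)-3.$$

The proof is in Appendix C. Adding rounds with constant output gives the same bound for every $k\ge2$.

### 3.2 Post-selection Hypothesis Testing

Suppose that $P_S$ satisfies the null hypothesis, and that the outcome $y$ selects a test with rejection region $R(y)\subseteq\mathcal X$.

**Theorem 4.** *If $P_S(R(y))\le1/M$ for every $y$, then*

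$$\mathbb P(S\in R(Y))\le(3+\log M)^{K(k)}\,\frac{e^{\Lambda(M)}}M.$$

*Conversely, suppose that $\max_xP_S(x)\le1/(2M)$. Then some non-adaptive version, applied to a function of $S$ and followed by a test of level $1/M$, makes a false discovery with probability at least $e^{\Lambda(M)}/(2M)$.*

*Proof.* The upper bound is trivial if its left side is below $1/M$. Otherwise apply (1) and $L\le\log M$.

For the converse, greedily choose disjoint sets $D_1,\dots,D_M\subseteq\mathcal X$, each with probability in $[1/(2M),1/M]$. Map $D_m$ to $m$ and the remaining datasets to $1$. Run a version attaining $\Lambda(M)$. Set $R(y)=D_{\hat m(y)}$, where $\hat m$ is a maximum-likelihood guess. The rejection probability is at least

$$\frac1{2M}\sum_m\mathbb P(\hat m=m\mid\text{input }m)=\frac{e^{\Lambda(M)}}{2M}.\qquad∎$$

For algorithms closed under pre-processing, the worst-case correction at level $1/M$ is thus a non-adaptive leakage on $M$ inputs, up to the stated factor.

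This can be far smaller than the correction $e^{\mathcal L(S\to Y)}$ of [1]. Suppose each round exposes the dataset with probability $\delta$ and is otherwise silent. Then $e^{\mathcal L(S\to Y)}\ge\delta|\operatorname{supp}S|$, while $e^{\Lambda(M)}\le1+k\delta M$.

### 3.3 Maximal Leakage and Feedback

Consider memoryless channels $V_1,\dots,V_k$, each used once. Let $p_{\rm fb}$ and $p$ be the largest probabilities of correctly decoding a uniform message from $[M]$, with and without noiseless feedback respectively.

**Theorem 5.** $\;p_{\rm fb}\le p\,\big(3+\log(Mp_{\rm fb})\big)^{K(k)}$.

*Proof.* Take an optimal feedback encoder $(e_i)$, and set $\mathcal X=[M]$ and $W_i(y|x,c)=V_i(y|e_i(x,c))$. This composition leaks $\log(Mp_{\rm fb})$. Each non-adaptive version is a code without feedback, so $\Lambda(M)\le\log(Mp)$. Apply Theorem 2. ∎

In particular, $\log(p_{\rm fb}/p)=O(\log^3k)$ whenever $\log M$ is polynomial in $k$. The channels may vary with time and with $k$, and their alphabets may grow at any rate.

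**Theorem 6.** *(a) For infinitely many $M$, there is a channel for which two uses give $p_{\rm fb}/p=\Omega(\log M/\log\log M)$.*

*(b) There is a channel with six inputs and three outputs for which $k$ uses, with $M=\lceil(3/2)^ke^{k/5}\rceil$, give $p_{\rm fb}/p=\Omega(k^{1/4})$.*

The proof is in Appendix C.

### 3.4 Maximal Leakage and Rényi Capacity

For $k$ uses of a channel $V$, Arimoto's converse holds with feedback [9, 13]. For every $\theta\in(0,1]$, it gives

$$Mp_{\rm fb}\le M^\theta G(\theta)^k,\qquad G(\theta)=\max_P\sum_y\Big(\sum_xP(x)V(y|x)^{1/\theta}\Big)^\theta.\tag{3}$$

For a fixed channel, the method of types matches the best bound in (3), without feedback, up to a polynomial in $k$. In that regime it is sharper than Theorem 5. However, the degree of the polynomial grows with the alphabets, and (3) is not uniformly tight.

**Example 3.1.** Let $V$ be the erasure channel on $N^2$ symbols that delivers its input with probability $1/N$. Take $M=N^3$ and $k\ge2$. Separating the cases of zero, one, and several deliveries gives

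$$Mp_{\rm fb}\le1+kN+\tbinom k2N\le k^2N.$$

The uniform input shows that $G(\theta)\ge\max\{1,N^{1-2\theta}\}$. Hence the right side of (3) is at least $N^{3/2}$ for every $\theta$. So (3) overstates the leakage by at least $\frac16\log M-2\log k$, whereas $\Lambda(M)$ is within $O(\log\log M\cdot\log^2k)$ of it.

## Appendix A. Definitions and Tools

Call a real random variable $F$ *small* if $\mathbb Ee^F\le1$. The constant $0$ is small.

**Lemma A.1.** *(a) If $F_1,\dots,F_r$ are small, then $\mathbb E\max_jF_j\le\log r$.*

*(b) Let $(U_1,\dots,U_N)\sim\nu$, and let $q_j$ be probability kernels. For every $J\subseteq[N]$, the following variable is small:*

$$\sum_{j\in J}\log\frac{q_j(U_j|U^{j-1})}{\nu(U_j|U^{j-1})}.$$

*Proof.* For (a), use $\max_jF_j\le\log\sum_je^{F_j}$ and Jensen's inequality. For (b), the $j$th ratio has conditional mean at most $1$ given $U^{j-1}$. Take conditional expectations from the last index to the first. ∎

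We write $\mathrm{KL}$ for relative entropy, and use the variational inequality

$$\log\mathbb E_\mu e^F\ge\mathbb E_\nu F-\mathrm{KL}(\nu\|\mu).\tag{4}$$

For $(A_1,\dots,A_k)\sim\nu$ and $D\subseteq[k]$, the *total correlation* is

$$T_\nu(D)=\sum_{i\in D}H(A_i)-H(A_D)\ge0.$$

Put $T(\nu)=T_\nu([k])=\mathrm{KL}(\nu\|\bigotimes_i\nu_i)$, where the $\nu_i$ are the marginals. For disjoint $D$ and $D'$,

$$T_\nu(D\cup D')=T_\nu(D)+T_\nu(D')+I(A_D;A_{D'}).\tag{5}$$

If $\nu^z$ is the law of $A$ given $Z=z$, then

$$\mathbb E\,T_{\nu^Z}(D)=T_\nu(D)+I(A_D;Z)-\sum_{i\in D}I(A_i;Z)\le T_\nu(D)+H(Z).\tag{6}$$

Both identities follow by expanding the entropies.

## Appendix B. Proof of Theorem 1

Fix $L$ and $M$ as in the theorem. Write $\Lambda=\Lambda(M)$ and $\kappa=9\log(3+L)$.

### B.1 Plans and their values

A *plan* is a distribution $\nu$ of $A=(A_1,\dots,A_k)$, where $A_i=(C_i,X_i,Y_i)\in\mathcal C_i\times\mathcal X\times\mathcal Y_i$ and $W_i(Y_i|X_i,C_i)>0$ almost surely. No consistency between rounds is required. In particular, $C_i$ need not equal $Y^{i-1}$. A *random plan* is a random choice among finitely many plans.

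On the support of $\nu$, define the *scores*

$$u_\nu=\sum_i\log\frac{W_i(Y_i|X_i,C_i)}{\nu(Y_i|A^{i-1},C_i,X_i)},\qquad v_\nu=\sum_i\log\frac{W_i(Y_i|X_i,C_i)}{\nu(Y_i|C^i,Y^{i-1})}.$$

Define the *value* $\Phi(\nu)$ by

$$\phi(u,v)=\max\{0,\min\{L,\ \log M+u,\ v\}\},\qquad\phi_\nu=\phi(u_\nu,v_\nu),\qquad\Phi(\nu)=\mathbb E_\nu\phi_\nu.$$

The function $\phi$ is nondecreasing in both arguments, and

$$\phi(a,b)\le\phi(a',b')+\max\{0,a-a',b-b'\}.\tag{7}$$

Plans and scores on a subset of the rounds are defined by deleting the other rounds. We use three facts about them.

- The score $u_\nu$ is small under $\nu$, by Lemma A.1(b).
- The scores of a product of plans on disjoint sets of rounds are the sums of the scores of the factors. This holds even if the sets interleave.
- An *idle* plan fixes each $C_i$ and $X_i$, and draws the $Y_i$ independently from $W_i(\cdot|X_i,C_i)$. Its scores and total correlation are zero.

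**Lemma B.1.** *There is a plan $\nu$ with $\Phi(\nu)\ge L-\log3$.*

*Proof.* Let $\nu$ be the law of $(Y^{i-1},S,Y_i)_{i\in[k]}$ conditioned on $E$. Put $\beta=\mathbb P(E)=e^L/M$. On the support of $\nu$,

$$\prod_iW_i(Y_i|S,Y^{i-1})=\beta\,\nu(S,Y)/P_S(S).$$

Hence $e^{u_\nu}=\beta\nu(S)/P_S(S)$ and $e^{v_\nu}=\beta\nu(S|Y)/P_S(S)$. The first identity shows that $\log\beta-u_\nu$ is small. The second gives

$$\mathbb E_\nu e^{L-v_\nu}\le M\sum_y\nu(y)P_S(E_y)\le1,$$

so $L-v_\nu$ is small too. Since $\phi(\log\beta,L)=L$, the claim follows from (7) and Lemma A.1(a). ∎

**Lemma B.2.** *If $\nu\ll\mu$ are plans, then*

$$\mathbb E_\nu\phi_\mu-\mathrm{KL}(\nu\|\mu)-\log3\le\Phi(\nu)\le\mathbb E_\nu\phi_\mu+\log3.$$

*Proof.* Smallness refers to $\nu$ throughout. Apply Lemma A.1(b) to the sequences $(C_1,X_1,Y_1,\dots)$ and $(C_1,Y_1,\dots)$. It shows that $u_\nu-u_\mu$ and $v_\nu-v_\mu$ are small. The upper bound follows from (7) and Lemma A.1(a).

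For the lower bound, put

$$\lambda=\log\frac{\nu(A)}{\mu(A)},\qquad\lambda'=\log\frac{\nu(C,Y)}{\mu(C,Y)}.$$

By the chain rule and Lemma A.1(b), both of the following are small:

$$F_1:=u_\mu-u_\nu-\lambda=\sum_i\log\frac{\mu(C_i,X_i|A^{i-1})}{\nu(C_i,X_i|A^{i-1})},$$

$$v_\mu-v_\nu-\lambda'=\sum_i\log\frac{\mu(C_i|C^{i-1},Y^{i-1})}{\nu(C_i|C^{i-1},Y^{i-1})}.$$

The second is a function of $(C,Y)$. Moreover, $e^{\lambda'-\lambda}=\mu(X|C,Y)/\nu(X|C,Y)$ has conditional mean at most $1$ given $(C,Y)$. Hence $F_2:=v_\mu-v_\nu-\lambda$ is small. So is $-\lambda$. By (7),

$$\phi_\mu\le\phi_\nu+\lambda+\max\{-\lambda,F_1,F_2\}.$$

Take expectations. ∎

**Lemma B.3.** *If the rounds of a plan $\mu$ are independent, then $\mathbb E_\mu e^{\phi_\mu}\le3e^\Lambda$. Consequently, every plan $\nu$ satisfies*

$$\Lambda\ge\Phi(\nu)-T(\nu)-2\log3.$$

*Proof.* We use the argument of [17]. Write $W(y|x,c)=\prod_iW_i(y_i|x_i,c_i)$. Draw $c=(c_i)$ from $\mu$. Then draw $x^{(1)},\dots,x^{(M)}$ independently from $\mu(\cdot|c)$, and set $f_i(m)=x_i^{(m)}$.

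For $\mu(y|c)>0$, put $\rho(x,y)=\mu(y|x,c)/\mu(y|c)$. Its mean over $x\sim\mu(\cdot|c)$ is $1$. A maximum dominates any weighted average, so, with $0/0=0$,

$$e^\Lambda\ge\sum_{y:\mu(y|c)>0}\sum_mW(y|x^{(m)},c)\frac{\rho(x^{(m)},y)}{\sum_{m'}\rho(x^{(m')},y)}.$$

Take expectations, and apply Jensen's inequality to the terms $m'\ne m$ in the denominator. Independence of the rounds gives $e^{u_\mu}=W(y|x,c)/\mu(y|x,c)$ and $e^{v_\mu}=\rho e^{u_\mu}$. Therefore

$$e^\Lambda\ge\mathbb E_\mu\Big[\frac{M\rho\,e^{u_\mu}}{\rho+M-1}\Big]\ge\frac12\,\mathbb E_\mu\min\{Me^{u_\mu},e^{v_\mu}\}.$$

It follows that $\mathbb E_\mu e^{\phi_\mu}\le1+2e^\Lambda\le3e^\Lambda$. For the last claim, take $\mu=\bigotimes_i\nu_i$, and use (4) and the upper bound in Lemma B.2. ∎

It remains to reduce $T$ while nearly preserving $\Phi$.

### B.2 Two operations on plans

**Lemma B.4 (Crossover).** *For every plan $\nu$ and every $B\subseteq[k]$, there is a random plan $\tilde\nu$ with $\mathbb E\Phi(\tilde\nu)\ge\Phi(\nu)-\kappa$ such that, for all $D\subseteq[k]$,*

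$$\mathbb E\,T_{\tilde\nu}(D)\le T_\nu(D\cap B)+T_\nu(D\setminus B)+\kappa.\tag{8}$$

*Proof.* Let $B'=[k]\setminus B$. Let $(u,v)$ and $(u',v')$ be the scores of the marginals $\nu_B$ and $\nu_{B'}$. Put $\psi=\phi(u+u',v+v')$. Lemma B.2 with $\mu=\nu_B\otimes\nu_{B'}$ gives

$$\mathbb E_\nu\psi\ge\Phi(\nu)-\log3.\tag{9}$$

*Construction.* Let $q=\lfloor L\rfloor+3$. Define a label $V$, taking at most $q$ values, by

$$V=-1\ \text{ if }v<0,\qquad V=\lfloor v\rfloor\ \text{ if }0\le v\le L,\qquad V=\infty\ \text{ if }v>L.$$

Given $V$, sort the values of $A_B$ by increasing $u$. Cut their conditional distribution into $q$ consecutive pieces of equal mass, splitting atoms by independent randomness. Let $Q\in[q]$ be the index of the piece, and put $Z=(V,Q)$. Then $H(Z)\le2\log q$.

For a value $z$ of $Z$, obtain $z^+$ by increasing its second coordinate cyclically by one. The values $z$ and $z^+$ have the same probability $\pi(z)$. Define

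$$\tilde\nu_z=\operatorname{Law}(A_B\mid Z=z^+)\otimes\operatorname{Law}(A_{B'}\mid Z=z),\qquad\mu_z=\nu_B\otimes\nu_{B'},$$

with two exceptions. If $V=-1$, replace the first factor of both products by the same idle plan. If $V=\infty$, do this with the second factor instead. The random plan is $\tilde\nu_Z$.

*Correlation.* Apply (6) to each factor. Since $Z^+$ has the law of $Z$ and idle factors contribute zero, (8) holds with $2H(Z)\le\kappa$ as its last term.

*Value.* We have $\tilde\nu_z\le\pi(z)^{-2}\mu_z$ pointwise, so

$$\mathbb E\,\mathrm{KL}(\tilde\nu_Z\|\mu_Z)\le2H(Z)\le4\log q.\tag{10}$$

To sample $\tilde A$ from $\tilde\nu_Z$, first sample $(A,Z)$. Redraw the rounds in $B$ from the first factor of $\tilde\nu_Z$. Keep $A_{B'}$, unless $V=\infty$, in which case replace it by an idle draw.

Suppose that $Q<q$. When $V\ne-1$, let $\hat u,\hat v$ be the functions $u,v$ evaluated on the redrawn rounds. Then $\hat u\ge u$, and $\hat v$ has the same label as $v$. Using (7), we get the following bounds.

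- If $0\le v\le L$, then $\phi_{\mu_Z}(\tilde A)=\phi(\hat u+u',\hat v+v')\ge\psi-1$.
- If $v<0$, then $\phi_{\mu_Z}(\tilde A)=\phi(u',v')\ge\psi-\max\{0,u\}$.
- If $v>L$, then also $\hat v>L$, so $\phi_{\mu_Z}(\tilde A)=\phi(\hat u,\hat v)\ge\phi(u,v+v')\ge\psi-\max\{0,u'\}$.

The event $Q=q$ has probability $1/q$, and on it the loss is at most $L\le q$. Since $u$ and $u'$ are small,

$$\mathbb E\phi_{\mu_Z}(\tilde A)\ge\mathbb E_\nu\psi-2-\log3.$$

Combine this with (9), (10), and the lower bound in Lemma B.2. The expected loss of value is at most

$$2+3\log3+4\log q\le9\log q\le\kappa.\qquad∎$$

**Lemma B.5.** *Let $\nu$ be a plan, and let $B_1,\dots,B_{2^s}$ partition $[k]$, with empty blocks allowed. There is a random plan $\tilde\nu$ with*

$$\mathbb E\Phi(\tilde\nu)\ge\Phi(\nu)-s\kappa,\qquad\mathbb E\,T(\tilde\nu)\le\sum_jT_\nu(B_j)+(2^s-1)\kappa.$$

*Proof.* Index the blocks by $s$-bit strings. Apply Lemma B.4 $s$ times in succession. At step $r$, use the union of the blocks whose $r$th bit is $1$. Now expand (8) from the last step back to the first. This splits $[k]$ into the given blocks and accumulates $(1+2+\dots+2^{s-1})\kappa$. ∎

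**Lemma B.6 (Conditioning).** *For a plan $\nu$ and disjoint $B,B'\subseteq[k]$, there is a random plan $\tilde\nu$ with*

$$\mathbb E\Phi(\tilde\nu)\ge\Phi(\nu)-I(A_B;A_{B'})-\log3,$$

$$\mathbb E\,T(\tilde\nu)\le T(\nu)+I(A_B;A_{B'})-\sum_{i\in B'}I(A_i;A_B).$$

*Proof.* Given $A$, draw $Z$ afresh from the conditional law of $A_B$ given $A_{B'}$. Then $Z$ depends on $A$ only through $A_{B'}$, and $(Z,A_{B'})$ has the law of $(A_B,A_{B'})$. Hence

$$I(A;Z)=I(A_B;A_{B'}),\qquad I(A_i;Z)=I(A_i;A_B)\quad\text{for }i\in B'.$$

Take $\tilde\nu=\nu^Z$. Since $\mathbb E\,\mathrm{KL}(\nu^Z\|\nu)=I(A;Z)$, the first claim follows from Lemma B.2. The second follows from (6). ∎

### B.3 One of the operations makes progress

**Lemma B.7.** *If $T=T(\nu)\ge128\kappa$, there is a random plan $\tilde\nu$ with*

$$\mathbb E\,T(\tilde\nu)\le\tfrac{19}{24}T,\qquad\mathbb E\Phi(\tilde\nu)\ge\Phi(\nu)-\kappa\big(33+\log_2(1+T/\kappa)\big).$$

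*Proof.* Let $m$ be the power of two with $T/(16\kappa)<m\le T/(8\kappa)$. Then $m\ge16$. Assign each round independently and uniformly to one of the blocks $B_1,\dots,B_m$. Information quantities below are computed for a fixed assignment and then averaged over assignments.

For $1\le r<m$, put $I_r=\mathbb E\,I(A_{B_1};A_{B_2\cup\dots\cup B_{r+1}})$. This is nondecreasing in $r$. By (5) and the symmetry of the blocks,

$$T=m\,\mathbb E\,T_\nu(B_1)+\sum_{r=1}^{m-1}I_r\ge\frac m2I_{m/2}.$$

With $B'=B_2\cup\dots\cup B_{m/2+1}$, we obtain

$$\mathbb E\,I(A_{B_1};A_{B'})\le2T/m\le\min\{T/8,\ 32\kappa\}.\tag{11}$$

Now put

$$\Gamma=\sum_{i=1}^k\mathbb E\,I(A_i;A_{B_1\setminus\{i\}}).$$

The chain rule gives $T_\nu(B_1)\le\sum_{i\in B_1}I(A_i;A_{B_1\setminus\{i\}})$. The index of the block containing $i$ is independent of the set $B_1\setminus\{i\}$. Therefore

$$\sum_j\mathbb E\,T_\nu(B_j)\le\Gamma,\qquad\mathbb E\sum_{i\in B'}I(A_i;A_{B_1})=\Gamma/2.\tag{12}$$

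If $\Gamma\le2T/3$, apply Lemma B.5 to the random partition. By (12), the expected total correlation is at most

$$\Gamma+m\kappa\le2T/3+T/8=\tfrac{19}{24}T.$$

The expected loss of value is at most $\kappa\log_2m\le\kappa\log_2(1+T/\kappa)$.

If $\Gamma>2T/3$, apply Lemma B.6 to $B_1$ and $B'$. By (11) and (12), the expected total correlation is at most

$$T+T/8-T/3=\tfrac{19}{24}T.$$

The expected loss of value is at most $32\kappa+\log3\le33\kappa$. ∎

**Proof of (1).** Start with the plan of Lemma B.1. Apply Lemma B.5 with $2^t$ blocks, each of size at most one. This gives a random plan $\nu^{(0)}$ with

$$\mathbb E\Phi(\nu^{(0)})\ge L-\log3-t\kappa,\qquad\mathbb E\,T(\nu^{(0)})\le(2^t-1)\kappa.$$

Obtain $\nu^{(j+1)}$ from $\nu^{(j)}$ by Lemma B.7 if $T(\nu^{(j)})\ge128\kappa$. Otherwise leave the plan unchanged. The numbers $\tau_j=\mathbb E\,T(\nu^{(j)})$ are nonincreasing, and considering both cases gives

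$$\tau_{j+1}-128\kappa\le\tfrac{19}{24}(\tau_j-128\kappa).$$

Since $(19/24)^3<1/2$, we have $\tau_{3t}\le129\kappa$. By Jensen's inequality, each step loses at most

$$\kappa\big(33+\log_2(1+\tau_0/\kappa)\big)\le\kappa(33+t)$$

in expected value. Apply Lemma B.3 to $\nu^{(3t)}$ and average:

$$\Lambda\ge L-3\log3-t\kappa-3t(33+t)\kappa-129\kappa\ge L-(3t^2+100t+130)\kappa.\qquad∎$$

### B.4 Two rounds

**Proof of (2).** Take $\nu$ from Lemma B.1. Define $u,v,u',v',\psi$ as in Lemma B.4, with $B=\{1\}$. By (9) and Lemma A.1(a), the nonnegative variable

$$F=L-\psi+\max\{0,u,u'\}$$

has mean at most $3\log3<7/2$. Hence $\nu(F\le7)\ge1/2$. There are three cases.

- Suppose $\nu(F\le7,\ v<0)\ge1/8$. Let $\mu$ be idle in round 1 and equal to $\nu_2$ in round 2. On this event, $\phi(u',v')\ge L-7$.
- Suppose $\nu(F\le7,\ v>L)\ge1/8$. Let $\mu$ be equal to $\nu_1$ in round 1 and idle in round 2. On this event, $\phi(u,v)\ge L-7$.
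- Otherwise the event $\{F\le7,\ 0\le v\le L\}$ has probability at least $1/4$. Draw $A$ and $\hat A$ independently from $\nu$. By Cauchy–Schwarz and symmetry, with probability at least $1/(32(1+L))$ both lie in this event, $\lfloor\hat v\rfloor=\lfloor v\rfloor$, and $\hat u\ge u$. The pair $(\hat A_1,A_2)$ has law $\mu=\nu_1\otimes\nu_2$, and in that case $\phi_\mu(\hat A_1,A_2)\ge\psi(A)-1\ge L-8$.

In every case, some plan $\mu$ with independent rounds has $\phi_\mu\ge L-8$ with probability at least $1/(32(1+L))$. Lemma B.3 gives

$$\Lambda\ge L-8-\log96-\log(1+L),$$

and $8+\log96<13$. ∎

## Appendix C. Lower bounds

Suppose that each of two rounds outputs a random number of symbols from an alphabet of size $b$. Suppose the lengths $J_1,J_2$ are independent of the input, and that the input and the lengths determine the output. Conditioning on the lengths shows that, on $N$ inputs,

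$$\sum_y\max_mP(y|m)\le\mathbb E\min\{b^{J_1+J_2},N\}.\tag{13}$$

If moreover $J_1$ and $J_2$ are independent, $\mathbb P(J_i=j)\le2^{-j}$ for all $j\ge0$, and one of them takes at most two values, then

$$\mathbb P(J_1+J_2=s)\le2^{1-s}.\tag{14}$$

**Proof of Theorem 3.** Let $S$ be uniform on $\mathcal X=[4]^d$. The first algorithm reveals the first $J_1$ symbols, where

$$\mathbb P(J_1=j)=2^{-j-1}\quad(0\le j<d),\qquad\mathbb P(J_1=d)=2^{-d}.$$

Given a history of length $j$, the second algorithm reveals the last $d-j$ symbols with probability $2^{-(d-j)}$. Otherwise it reveals nothing.

The whole dataset is revealed with probability at least $(d+1)2^{-d-1}$. Hence

$$e^L\ge(d+1)2^{d-1}\ge2^d.$$

Every non-adaptive version satisfies (13) and (14), so

$$e^{\Lambda(M)}\le\sum_{s\ge0}2^{1-s}\min\{4^s,4^d\}\le6\cdot2^d.$$

Thus $L-\Lambda(M)\ge\log((d+1)/12)$. The claim follows from $1+L\le(d+1)\log4$ and $12\log4<e^3$. ∎

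**Proof of Theorem 6(a).** For $d\ge1$, let $r=1+\lceil\log_2(d+1)\rceil$, $b=2^r$, and $M=b^{3d}$. A channel input consists of a string in $[b]^{3d}$ and one of $d+1$ modes. The output is the first $J$ symbols of the string, where $J$ depends on the mode.

- In mode $*$, $J=j$ with probability $2^{-j}$ for $1\le j\le d$, and otherwise $J=0$.
- In mode $j\in\{2d,\dots,3d-1\}$, $J=j$ with probability $2^{-j}$, and otherwise $J=0$.

With feedback, send the message in mode $*$. If $J\ge1$, send the remaining symbols, padded, in mode $3d-J$. This gives $p_{\rm fb}\ge d\,2^{-3d}$.

Without feedback, group the codewords by their pair of modes. There are at most $(d+1)^2$ groups, and $Mp$ is at most the sum of (13) over them. By (14), a group of size $N$ whose modes are not $(*,*)$ contributes at most

$$\sum_{s\ge0}2^{1-s}\min\{b^s,N\}\le8N^{1-1/r}.$$

By concavity, these groups together contribute at most $8(d+1)^{2/r}M^{1-1/r}\le32M^{1-1/r}$. The group $(*,*)$ contributes at most $4(b/2)^{2d}\le4M^{1-1/r}$.

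Hence $p\le36\cdot2^{-3d}$ and $p_{\rm fb}/p\ge d/36$. Since $\log M=\Theta(d\log(d+1))$, the claim follows. ∎

**Proof of Theorem 6(b).** The input is a symbol $g\in\mathbb Z_3$ together with a mode in $\{0,1\}$. The output is $g+N$. According to the mode, the noise $N$ has law

$$q_0=(\tfrac12,\tfrac12,0)\qquad\text{or}\qquad q_1=(\tfrac23,\tfrac16,\tfrac16).$$

Both laws have $\sum_nq_j(n)^2=1/2$.

Fix a rule that selects each mode $j_i$ from the past noise. A noise sequence $n$ then has probability

$$P(n)=2^{-k}e^{\Xi(n)},\qquad\Xi(n)=\sum_i\log\big(2q_{j_i}(n_i)\big).$$

The measure $\tilde P=e^\Xi P=2^{-k}e^{2\Xi}$ is a probability distribution, with step laws $2q_j^2$. Under $\tilde P$, mode 0 leaves $\Xi$ unchanged. Mode 1 adds $\log(4/3)$ with probability $8/9$, and $-\log3$ otherwise. Its mean increment exceeds $0.13$.

Put $a=k/10$, so that $M=\lceil(3/2)^ke^{2a}\rceil$, and let $k$ be large.

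*With feedback,* the encoder knows the past noise. It uses mode 1 until the partial sum reaches $a$, and mode 0 afterwards. By the law of large numbers, the set

$$\Omega=\{n:a\le\Xi(n)\le a+\log(4/3)\}$$

has $\tilde P(\Omega)\to1$. Each of its points has $\tilde P$-mass at most $\frac{16}9\,2^{-k}e^{2a}$. Hence $|\Omega|\ge2^{k-1}e^{-2a}$, and $M|\Omega|\ge3^k/2$.

Give the messages independent uniform symbol sequences in $\mathbb Z_3^k$. In expectation, the corresponding translates of $\Omega$ cover at least a fraction $1-e^{-1/2}>1/3$ of the outputs. Each covered output has likelihood at least $2^{-k}e^a$ under some message. Therefore

$$Mp_{\rm fb}\ge\tfrac13(3/2)^ke^a.$$

*Without feedback,* each message $m$ has a fixed sequence of modes. Put $a'=a-\frac14\log k$. Splitting the likelihoods at $2^{-k}e^{a'}$ gives

$$Mp\le(3/2)^ke^{a'}+\sum_m\mathbb E_{\tilde P_m}\big[e^{-\Xi}\mathbf 1\{\Xi>a'\}\big].$$

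A summand vanishes unless the codeword uses mode 1 at least $k/4$ times. In that case $\Xi$ is an affine function of a binomial variable, with lattice spacing $\log4$ and atoms of mass $O(k^{-1/2})$. Summing a geometric series, each summand is $O(e^{-a'}k^{-1/2})$. Thus

$$Mp=O\big((3/2)^ke^ak^{-1/4}\big),$$

and $p_{\rm fb}/p=\Omega(k^{1/4})$. ∎
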